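# Exact Rates and an $n^{-3/2}$ Barrier for Doubly Aggressive Selective Sampling on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAGGER-ridge algorithm of Crammer queries and updates with probability one inside a band around its decision boundary, and is stochastic and conservative outside it. We determine how much can be gained by changing these rules while keeping the ridge predictor. Inputs are uniform on the sphere in a fixed dimension $d\ge3$, labels come from a homogeneous halfspace, and rates are asymptotic and hold almost surely. Averaged over updates $n$ to $2n$, the test error of DAGGER-ridge has order exactly $1/(n\sqrt{\ln n})$. Under mild regularity conditions, no other band or stochastic query rule improves this order. Yet updating aggressively on a few stochastic queries gives error $O(n^{-3/2}\ln^3 n)$ after $n$ labels. The exponent $3/2$ is optimal: no rule based on margin and confidence attains $O(n^{-3/2})$. We also show that with uniform inputs, arbitrary labels and any value of its parameter, DAGGER-ridge makes $\tilde\Omega(\sqrt{dT})$ queries in $T\gg d$ rounds with high probability.

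## 1 Introduction

A second-order selective sampler predicts by ridge regression on the examples it has stored. Its designer chooses which labels to request and which labeled examples to store. Crammer [6] proposed to base both choices on a margin and a confidence, and to couple them. An example in a band around the decision boundary is always queried and stored. Any other example is queried at random and stored only if it is misclassified.

The bounds in [6] depend on the run of the algorithm, and give no rate for the quantity measured in its experiments, which is test error against the number of labels. The experiments also show that the number of queries stays large however small the query parameter is. Crammer suggests that this is related to the dimension.

We study both issues in the standard model of noiseless halfspaces under the uniform distribution on the sphere. With $n$ the number of updates and $d\geq 3$ fixed, we prove the following almost sure rates.

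| Rule | Test error | Sense |
|---|---|---|
| DAGGER-ridge, any parameter | $\Theta\big(1/(n\sqrt{\ln n})\big)$ | average over $[n,2n)$ |
| Any regular coupled rule | $\Omega\big(1/(n\sqrt{\ln n})\big)$ and $O(1/n)$ | average over $[n,2n)$ |
| Two-band rule (new) | $O(n^{-3/2}\ln^3 n)$ | every large $n$ |
| Any rule using margin and confidence | not $O(n^{-3/2})$ | infinitely many $n$ |

So DAGGER's band has the best order among regular coupled rules, but the coupling costs a polynomial factor. To our knowledge, the only previous lower bound of this kind is for the first-order Perceptron, where the exponent is $1/2$ [9].

We also prove a non-asymptotic lower bound on the number of queries of DAGGER-ridge. It needs uniform inputs, allows arbitrary labels, and grows with the dimension.

## 2 Problem Setting

Inputs $x_1,x_2,\dots$ are drawn independently from the uniform probability measure $\sigma$ on the unit sphere of $\mathbb R^d$, $d\ge3$. Except in Theorem 1, the label of $x$ is $y=\operatorname{sign}(u^\top x)$ for an unknown unit vector $u$. We call $z=yx$ the signed example.

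The index $n$ counts updates. After storing $z_1,\dots,z_n$ the algorithm holds
$$A_n=I+\sum_{k\le n}z_kz_k^\top,\qquad b_n=\sum_{k\le n}z_k,\qquad w_n=A_n^{-1}b_n .$$
The signed margin and the confidence of a unit vector $z$ are
$$q=w_n^\top z,\qquad r=z^\top A_n^{-1}z\in\Big[\tfrac1{n+1},1\Big].$$
Both $|q|$ and $r$ are known before the label is requested. The margin used in [6] is $|\hat p|=|q|/(1+r)$.

Write $\hat w_n=w_n/\|w_n\|$, and let $\theta_n$ be the angle between $w_n$ and $u$. The test error and its window average are
$$\mathrm{err}_n=\theta_n/\pi,\qquad \overline{\mathrm{err}}_n=\frac1n\sum_{k=n}^{2n-1}\mathrm{err}_k .$$

A *ridge sampler* stores the current signed example $z$ with probability $\phi_n(z)$, an arbitrary measurable function of $z_1,\dots,z_n$ and $z$. A round without an update leaves its state unchanged. Given the stored examples, $z_{n+1}$ therefore has density
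$$\phi_n(z)\,\mathbf 1[u^\top z>0]\Big/\int_{u^\top z>0}\phi_n\,d\sigma . \tag{1}$$
With unit regularization, this class contains the second-order Perceptron [3], its fixed-parameter selective version [5], AROW [7] and DAGGER-ridge. Every update uses a label, so lower bounds on updates are also lower bounds on labels.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $d$ and the sampler.

## 3 Algorithms

### 3.1 Coupled samplers

Call $\tau:(0,1]\to(0,\infty)$ an *admissible threshold* if

- **(T1)** $\tau$ is non-decreasing and $\tau(r)/r$ is non-increasing;
- **(T2)** $\tau(r)=O(\ln^{-4}(1/r))$ as $r\to0$;
- **(T3)** $\tau(r)/\sqrt r$ either tends to $0$ as $r\to0$, or is non-increasing.

Every power $Kr^\beta$ with $K>0$ and $0<\beta\le1$ is admissible. We write $\tau_n=\tau(1/n)$.

A *regular coupled sampler* has an admissible threshold $\tau$, and queries and stores whenever $|q|\le\tau(r)$. Otherwise it queries with probability $\mu(|q|,r)$ and stores only if $q<0$. We require $g(|q|)\le\mu\le Kg(|q|)$ outside the band, for a constant $K$ and a non-increasing function $g$ with values in $[0,1]$.

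DAGGER-ridge with parameter $c>0$ computes
$$\Theta=\frac{(1+|q|)^2}{1+r}-1 .$$
It is aggressive when $\Theta<0$, and otherwise queries with probability $2c/(2c+\Theta)$. Up to a null set of inputs, it is the regular coupled sampler with
$$\tau_D(r)=\sqrt{1+r}-1\in(r/3,\,r/2],\qquad g(|q|)=\frac{2c}{2c+(1+|q|)^2},\qquad K=2+1/c .$$
We also allow the limit $c=0$, in which $\mu=0$ and every query is aggressive.

### 3.2 The two-band sampler

Here is the informal motivation. The error is about $\|w_\perp\|/\|w\|$, where $w_\perp$ is the part of $w$ orthogonal to $u$. A narrow band keeps $w_\perp$ short but hardly lengthens $w$. A wide band lengthens $w$ but lets $w_\perp$ wander. With one band these effects nearly cancel, so we use two.

Let
$$\tau=\tau_D,\qquad \kappa(r)=\Big(1+\tfrac18\ln\tfrac1r\Big)^{-4},\qquad \omega(r)=\tau(r)/\kappa(r).$$

**Algorithm 1 (two-band sampler).** On each round, compute $|q|$ and $r$.

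1. If $|q|\le\tau(r)$, query.
2. If $\tau(r)<|q|\le\kappa(r)$, query with probability $\omega(r)$.
3. If $|q|>\kappa(r)$, do not query.
4. Store every queried example.

The derivatives of $\ln\kappa$ and $\ln\tau$ with respect to $\ln r$ lie in $[0,\frac12]$ and $[\frac12,1]$ respectively. Hence $\kappa$ is admissible, $\omega$ satisfies (T1), and $\omega\le\omega(1)<\frac12$.

## 4 Analysis

All proofs are in the appendix. We begin with the number of queries.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Run DAGGER-ridge with any $c\ge0$ on uniform inputs, with each label chosen arbitrarily from the past and the current input. If*
$$n\ge d\qquad\text{and}\qquad T\ge C\,\frac{n^2}{d}\sqrt{\ln(1+n/d)},$$
*then with probability at least $1-e^{-n/4}$ it queries and stores more than $n$ examples in $T$ rounds.*

**Remark 1.** For large $T/d$ this is a floor of order $\sqrt{dT}/\ln^{1/4}(T/d)$ that no choice of $c$ removes. It is an analogue, for uniform inputs and full matrices, of the effect reported in [6]. Corollary 1 shows that its dependence on $T$ is exact.

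We now turn to test error. Let $H_\infty=1+\sum_{k\ge1}(u^\top z_k)^2$.

**Theorem 2.** *Run a regular coupled sampler on uniform inputs with noiseless labels. Almost surely $H_\infty<\infty$, and for all large $n$,*
$$\overline{\mathrm{err}}_n\asymp\sqrt{\frac{H_\infty\,\tau_n}{n\sum_{k\le n}\tau_k}}\ .$$
*In particular, $\overline{\mathrm{err}}_n\asymp\sqrt{H_\infty}/(n\sqrt{\ln n})$ for DAGGER-ridge with any $c\ge0$.*

**Remark 2.** By (T1), $n\tau_n\le\sum_{k\le n}\tau_k\le n\tau_n(1+\ln n)$. So the order in $n$ always lies between $1/(n\sqrt{\ln n})$ and $1/n$, and DAGGER-ridge attains the better end. Every threshold $Kr^\beta$ with $\beta<1$ gives $1/n$, the order of passive learning [13]. The stochastic part of the rule does not affect the order.

**Theorem 3.** *Run the two-band sampler on uniform inputs with noiseless labels. Almost surely $H_\infty<\infty$, and for all large $n$ its error after $n$ labels satisfies*
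$$\mathrm{err}_n\lesssim\sqrt{H_\infty}\;n^{-3/2}\ln^3n,\qquad \overline{\mathrm{err}}_n\asymp\sqrt{H_\infty}\;n^{-3/2}\ln^2n .$$

**Corollary 1.** *In the same setting the following hold almost surely as $T\to\infty$, with constants that may depend on the run. In $T$ rounds, DAGGER-ridge with $c=0$ makes $\Theta(T^{1/2}\ln^{-1/4}T)$ queries. The two-band sampler makes $\Theta(T^{2/5}\ln^{4/5}T)$ queries and reaches error $O(T^{-3/5}\ln^{9/5}T)$.*

**Remark 3.** In any given state, the two-band sampler is at least as likely to query as DAGGER-ridge with $c=0$. Over a run it makes polynomially fewer queries, because a longer $w$ makes both bands geometrically thinner.

Finally, the exponent of Theorem 3 cannot be improved. No regularity is assumed here.

**Theorem 4.** *Run any ridge sampler on uniform inputs with noiseless labels. For all but countably many $u$, almost surely on the event of infinitely many updates,*
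$$\limsup_{n\to\infty}\ n^{3/2}\,\mathrm{err}_n=\infty .$$
*If, for some constant $K\geq0$, the sampler never stores an example with $q>Kr$, then also $\limsup_n n\sqrt{\ln n}\ \mathrm{err}_n>0$. When $\phi_n$ depends only on $n$, $q$ and $r$, both statements hold for every $u$.*

**Remark 4.** The barrier is not special to the square loss. If $w_n$ instead minimizes $\frac12\|w\|^2+\sum_{k\le n}\ln(1+e^{-w^\top z_k})$, then $\limsup_n n^{3/2}\mathrm{err}_n>0$ in the same sense (App. A.4).

## 5 Related Work

The closest result is due to Dasgupta, Kalai and Monteleoni [9]. In the same model they show that the standard Perceptron needs $\Omega(1/\epsilon^2)$ labels to reach error $\epsilon$, by comparing the size of an update with the length of the weight vector. The first step of our proof of Theorem 4 borrows that idea. A ridge sampler can also make arbitrarily small updates on correctly classified examples, so we add a change of measure showing that such updates cannot locate $u$.

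Other update rules reach error $\epsilon$ with a number of labels polylogarithmic in $1/\epsilon$ [1, 9, 16]. Theorem 3 does not compete with them. Theorem 4 shows that no ridge sampler can match them at all large $n$.

The potential $b^\top A^{-1}b$ and its log-determinant bound come from the analysis of the second-order Perceptron [3], and also underlie [5, 6]. Explicit label bounds for least-squares samplers [2, 4, 10] assume that $\mathbb E[y\mid x]$ is linear in $x$, which excludes noiseless labels on the sphere.

Mussmann and Liang [14] interpret uncertainty sampling as preconditioned stochastic gradient descent on the zero-one loss, and our drift analysis is in that spirit. Raj and Bach [15] prove convergence of a first-order sampler under a margin assumption. Cui, Mignacco and Mori [8] find that examples at intermediate margins can help the first-order Adatron in a high-dimensional limit. Their mechanism differs from ours: an Adatron update is proportional to the margin, whereas our outer band serves to lengthen $w$.

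## 6 Conclusion

For noiseless halfspaces on the sphere, regular doubly aggressive rules have error exponent $1$, and DAGGER-ridge has the best logarithmic factor among them. The best exponent over all ridge samplers is $3/2$. It is reached by updating aggressively after stochastic queries.

Theorems 2 and 3 are asymptotic, and we have not tracked their dependence on $d$. We claim no worst-case mistake bound for the two-band sampler. We have not treated DAGGER-wemm or diagonal approximations.

## A Proofs

We often drop the index $n$. The symbol $\Delta$ denotes the change caused by storing $z=z_{n+1}$. The letters $c_0$ and $C$ denote positive constants that may change from line to line.

### A.1 Identities

Let $\Phi=b^\top A^{-1}b$, and let $r_k$ be the confidence of $z_k$ when it was stored.

**Lemma 1.** *For any sequence of stored unit vectors,*
$$\Delta w=\frac{1-q}{1+r}A^{-1}z,\qquad \Delta\Phi=1-\frac{(1-q)^2}{1+r}\le\frac{r+2q}{1+r}. \tag{2}$$
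*Moreover $r_n\to0$ and $\|w_n\|=o(\sqrt n)$. If every stored example has $q\le Kr$ with $K\geq 0$, then $\|w_n\|^2\le(1+2K)\,d\ln(1+n/d)$.*

*Proof.* The Sherman–Morrison formula gives (2). The last claim follows from $\|w\|^2\le w^\top Aw=\Phi$ and
$$\sum_{k\le n}\frac{r_k}{1+r_k}\le\ln\det A_n\le d\ln(1+n/d).$$

The matrices $A_n^{-1}$ decrease, so they converge. Hence $r_n^2/(1+r_n)=z_n^\top(A_{n-1}^{-1}-A_n^{-1})z_n\to0$.

For $N<n$ put $D=A_N^{-1}-A_n^{-1}$. Then $A_n^{-1}(A_n-A_N)A_n^{-1}=D-DA_ND\preceq D$. Taking traces gives $\sum_{N<k\le n}\|A_n^{-1}z_k\|^2\le\operatorname{tr}D$, so $\|w_n\|\le N+\sqrt{n\operatorname{tr}D}$. Since $\operatorname{tr}D\to0$ as $N\to\infty$, uniformly in $n$, we get $\|w_n\|=o(\sqrt n)$. ∎

### A.2 Proof of Theorem 1

Consider a round before which at most $n$ examples were stored. Each had $q\le r/2$, so $\|w\|^2\le2d\ln(1+n/d)$.

Put $t=\hat w^\top x$, with $\hat w$ any unit vector if $w=0$. When $t^2\le1/d$ we have $\mathbb E[xx^\top\mid t]\preceq I/(d-1)$, and so
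$$\mathbb E[x^\top Ax\mid t]\le\frac{d+n}{d-1}\le\frac{3n}d .$$
With conditional probability at least $\frac12$, therefore, $r\ge1/(x^\top Ax)\ge d/(6n)$. In that case $\tau_D(r)>d/(18n)$.

On the other hand, $|q|\le d/(18n)$ whenever
$$\sqrt d\,|t|\le s:=\frac{d}{18n\sqrt{2\ln(1+n/d)}},$$
and $s\le1$. The density of $\sqrt d\,t$ on $[-1,1]$ is bounded below by an absolute constant. So the round produces an aggressive update with probability at least $c_0s$, with $c_0$ absolute.

The probability of at most $n$ updates is thus at most $\mathbb P(\mathrm{Bin}(T,c_0s)\le n)$. By Chernoff's bound this is at most $e^{-n/4}$ once $Tc_0s\ge2n$. ∎

### A.3 Proof of Theorems 2 and 3 and Corollary 1

We treat both kinds of sampler together. For a coupled sampler set $\kappa=\tau$ and $\omega=1$. For the two-band sampler set $\mu=g=0$. Then $\phi_n=\phi^\circ+\phi^-$, where
$$\phi^\circ=(1-\omega(r))\mathbf 1[|q|\le\tau(r)]+\omega(r)\mathbf 1[|q|\le\kappa(r)],\qquad \phi^-=\mu\,\mathbf 1[q<-\tau(r)].$$
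Put $\kappa_n=\kappa(1/n)$ and $G_n=\sum_{k\le n}\kappa_k$. Then $n\kappa_n\le G_n\lesssim n/\ln^4n$ and $G_{2n}\le2G_n$. The bands have positive measure, so there are infinitely many updates.

Call $z$ *acceptable* if $u^\top z>0$ and $\phi_n(z)>0$. Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $z_1,\dots,z_n$. "Eventually" means almost surely for all large $n$. We use two martingale facts.

**(M1)** If $X_k$ is adapted, non-negative and uniformly bounded, then almost surely $\sum X_{k+1}$ and $\sum\mathbb E_kX_{k+1}$ either both converge, or both diverge with ratio of partial sums tending to $1$ [11].

**(M2)** Suppose $X_k$ is adapted and $|X_{k+1}|\le M_k$, with $M_k$ determined by $z_1,\dots,z_k$. Let $\lambda_n>0$ be deterministic. Eventually, for all $n\le i<j\le4n$,
$$\Big|\sum_{k=i}^{j-1}(X_{k+1}-\mathbb E_kX_{k+1})\Big|\le\lambda_n\sum_{k=i}^{j-1}M_k^2+\frac{4\ln n}{\lambda_n}.$$
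Indeed, by Hoeffding's lemma each pair $(i,j)$ fails with probability at most $2n^{-4}$, and Borel–Cantelli applies. The variables may depend on $n$.

When the required bound on $X_{k+1}$ holds only eventually, we replace $X_{k+1}$ by $0$ in the states where it can fail. This affects finitely many $k$.

**Coordinates.** Let $\Pi=I-uu^\top$ and $v_\perp=\Pi v$. Write $m=u^\top z$, $w_u=u^\top w$ and $\rho=\|w_\perp\|$. Define
$$H=1+\sum_{k\le n}m_k^2,\quad B=\sum_{k\le n}m_k,\quad h=\sum_{k\le n}m_k(z_k)_\perp,\quad \alpha=\frac BH,\quad \Psi=\frac{B^2}H .$$
Let $S=\Pi A\Pi-hh^\top/H$, an operator on $u^\perp$. Put $V=w_\perp^\top Sw_\perp$ and $\tilde z=z_\perp-mh/H$. Block inversion of $A$ gives
$$\begin{gathered}w_u=\alpha-h^\top w_\perp/H,\qquad \Phi=\Psi+V,\qquad q=\alpha m+w_\perp^\top\tilde z,\\ r=m^2/H+\tilde z^\top S^{-1}\tilde z,\qquad \Pi A^{-1}z=S^{-1}\tilde z .\end{gathered}\tag{3}$$

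Since $\|h\|\le B$, we have $|w_u-\alpha|\le\alpha\rho$. Since $H\le1+B$, we have $\Psi\ge B-1$, and for $n\geq1$,
$$\alpha\ge m_1/2,\qquad \|w\|\ge\max\{\rho,\alpha(1-\rho)\}\ge m_1/4>0 .$$
Along the stored sequence, $\Delta\Phi\le r+2\kappa(r)\to0$ by Lemma 1. So $\Phi$, $\Psi$, $B$ and $H$ are all $o(n)$.

We first show that the next update is spread over the directions orthogonal to $w$.

**Lemma 2.** *There is a constant $\eta>0$ such that eventually, for every vector $v$,*
$$\mathbb P_n\big(|v^\top z|\ge\eta\|v'\|\big)\gtrsim1,$$
*where $v'$ is the component of $v$ orthogonal to $w$.*

*Proof.* Write $z=t\hat w+\xi$ with $\xi\perp w$. As $d\ge3$, the density $\gamma$ of $t$ under $\sigma$ is non-increasing in $|t|$. Given $t$, the vector $\xi$ is uniform on a sphere of positive dimension. Let $W$ be the event in the statement. Fix $\eta<\frac12$ so small that
$$\sigma\big(W\cap\{e^\top\xi>\eta\}\mid t\big)\ge\tfrac14$$
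for all $|t|\le\frac12$, all unit $e\perp w$ and all $v$.

Choose $r_*\in(0,1]$, depending on $m_1$, so that each threshold $\beta\in\{\tau,\kappa\}$ of the first type in (T3) satisfies $\beta(r)\le m_1\sqrt r/8$ for $r\le r_*$.

Say that a function $\psi\ge0$ on the sphere has the *cap property* if the following holds for some $\lambda\in[\eta^2/16,\eta]$. For every $z_0=t_0\hat w+\xi_0$ with confidence $r_0\le r_*$, there is a unit $e\perp w$ such that
$$\psi(z)\ge\lambda^2\psi(z_0)\quad\text{for all unit } z=\lambda t_0\hat w+\xi\text{ with }e^\top\xi>\eta .$$
Let $\bar\psi(t)$ be the mean of $\psi\mathbf 1[r\le r_*]$ given $t$. The cap property implies
$$\int_W\psi\,d\sigma\ge\frac{\lambda^2}4\int_{|t|\le\lambda}\bar\psi(t/\lambda)\gamma(t)\,dt\ge\frac{\lambda^3}4\int_{r\le r_*}\psi\,d\sigma . \tag{4}$$
We verify the property for two kinds of function. We may assume $\psi(z_0)>0$.

*Mistakes.* Let $\psi=g(|q|)\mathbf 1[q<0<u^\top z]$. Write $u=\hat w\cos\theta+e\sin\theta$ and take $\lambda=\eta$. From $u^\top z_0>0$ we get $t_0\cos\theta>-\sin\theta$, and hence $u^\top z>0$. Also $q$ stays negative and $|q|$ decreases. So $\psi(z)\ge\psi(z_0)$.

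*Bands.* Let $\psi=\chi(r)\mathbf 1[|q|\le\beta(r)]$, with $(\chi,\beta)$ equal to $(1,\tau)$ or $(\omega,\kappa)$. Put
$$\ell=A^{-1}z_0/\sqrt{r_0}=\ell_1\hat w+\ell_2e,\qquad \ell_2\ge0 .$$
Then $\|\ell\|\le1$ and $\ell_1t_0+\ell_2\ge\ell^\top z_0=\sqrt{r_0}$. By Cauchy–Schwarz,
$$\sqrt r\ge\ell^\top z\ge\lambda\ell_1t_0+\eta\ell_2 .$$

- If $\beta(r)/\sqrt r$ is non-increasing, take $\lambda=\eta$. Then $r\ge\lambda^2r_0$.
- Otherwise $|t_0|\le\beta(r_0)/\|w\|\le\sqrt{r_0}/2$, so $\ell_2\ge\sqrt{r_0}/2$. Take $\lambda=\eta^2/16$. Then $\sqrt r\ge\eta\sqrt{r_0}/4$, that is, $r\ge\lambda r_0$.

In both cases $\beta(r)\ge\lambda\beta(r_0)\ge|q|$ and $\chi(r)\ge\lambda^2\chi(r_0)$, as required.

The band functions and the sets in (4) are invariant under $z\mapsto-z$, so (4) also holds for the bands on the hemisphere $u^\top z>0$. On that hemisphere, $\phi_n$ is within constant factors of the sum of the mistake function and the two band functions. Thus $\mathbb P_n(W)\gtrsim\mathbb P_n(r\le r_*)$. The last probability tends to $1$ by (M1), since $r_n\to0$. ∎

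Next we find the shape of $A$ and the length of $w$.

**Lemma 3.** *Almost surely $H_\infty<\infty$, $\|w\|\sim w_u\sim\alpha$ and $\theta\sim\rho/\alpha$. Eventually*
$$S\asymp nI,\qquad \Psi\asymp\Phi\asymp G_n,\qquad \alpha^2\asymp G_n/H_\infty,\qquad \rho^2\lesssim G_n/n,$$
*and every acceptable $z$ has $r\asymp1/n$ and $\alpha m\lesssim\kappa_n+\rho\lesssim\ln^{-2}n$.*

*Proof.* *Step 1: the matrix.* Let $v\perp u$ be a unit vector. The plane spanned by $u$ and $v$ contains a unit vector orthogonal to $w$. So Lemma 2 gives $\mathbb E_n[(v^\top z)^2+m^2]\gtrsim1$.

The martingale strong law, applied to each entry of $A$, yields $v^\top Av+H\gtrsim n$ uniformly in $v$. Both $H$ and $\|h\|^2/H\le\Psi$ are $o(n)$, so $S\asymp nI$. Hence $\rho^2\asymp V/n\le\Phi/n\to0$. As $\alpha\ge m_1/2$, this gives $\|w\|\sim w_u\sim\alpha$ and $\theta\sim\rho/\alpha\to0$.

Since $\|mh/H\|^2\le\Psi m^2/H=o(n)\,m^2/H$, (3) gives
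$$r\asymp m^2/H+1/n=(\alpha m)^2/\Psi+1/n\quad\text{for all unit }z. \tag{5}$$

*Step 2: growth of $\Psi$.* An acceptable $z$ has $-\rho\le q\le\kappa(r)$, and so $\alpha m\le2(\kappa(r)+\rho)$. Along the stored sequence, $\alpha m$ and $m$ therefore tend to $0$, and $m^2/H=\alpha m\cdot m/B=o(\alpha m)$. Hence
$$\Delta\Psi=1-\frac{(1-\alpha m)^2}{1+m^2/H}\sim2\alpha m. \tag{6}$$

For $0<s\le\kappa_n$, each of the sets $\{|q|\le s\}$, $\{s/2<|q|\le s\}$ and $\{\alpha m\le s\}$ has measure $\asymp s/\alpha$ in the hemisphere. Every $z$ with $|q|\le\tau_n/2$ is stored, because $r\ge1/(2n)$. So $\mathbb P_n(\alpha m\le c_0\tau_n)\le\frac12$ for a small $c_0$. Together with Lemma 2 for $v=u$, this gives
$$\mathbb E_n[\alpha m]\gtrsim\tau_n+\rho\gtrsim1/n+\rho . \tag{7}$$
By (M1) and (6),
$$\Psi\sim2\sum_{k<n}\mathbb E_k[\alpha m]\gtrsim\sum_{k\le n}\tau_k\to\infty .$$

Now $B\to\infty$, so $m^2/H\le\alpha m$ eventually. By (2), (5) and (7),
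$$\Delta\Phi\lesssim\alpha m+\rho+1/n\lesssim\alpha m+\mathbb E_n[\alpha m].$$
Summing gives $\Phi\lesssim\Psi$, and hence $\rho^2\lesssim\Psi/n$. Since $|q-w_um|\le\rho$, (5) becomes
$$r\asymp q^2/\Psi+1/n. \tag{8}$$

*Step 3: confidence in the bands.* Let $\beta\in\{\tau,\kappa\}$ satisfy $\Psi\gtrsim n\beta_n$, and let $|q|\le\beta(r)$. By (8), $r=o(1)$ uniformly. By (T1), $\beta(r)\le2nr\beta_n$. So $q^2/\Psi\lesssim r\beta(r)=o(r)$, and (8) gives $r\asymp1/n$. By Step 2 this applies to $\beta=\tau$.

For the two-band sampler we must still show $\Psi\gtrsim G_n$. Let $\omega^*=\omega(\kappa_n^2/\Psi+1/n)\ge\tau_n/\kappa_n$. By (8), the $\phi_n$-mass of $\{\kappa_n/4<|q|\le\kappa_n/2\}$ is $\gtrsim\omega^*\kappa_n/\alpha$. The $\phi_n$-mass of $\{|q|\le\kappa_n/4\}$ is $\lesssim(\tau_n+\omega^*\kappa_n)/\alpha\le2\omega^*\kappa_n/\alpha$. Thus $\mathbb E_n|q|\gtrsim\kappa_n$. Since $|q|\le2\alpha m+\rho$, (7) gives $\mathbb E_n[\alpha m]\gtrsim\kappa_n$. So $\Psi\gtrsim G_n$, and the previous paragraph applies to $\beta=\kappa$.

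Mistakes have $|q|\le\rho$, so they too have $r\asymp1/n$, by (8). Consequently $\Delta\Phi\lesssim\kappa_n$ and $\Phi\lesssim G_n$. This gives $\rho^2\lesssim G_n/n\lesssim\ln^{-4}n$.

*Step 4: $H$ is bounded.* By (6),
$$\Delta\ln H\le(\alpha m)^2/\Psi\lesssim\ln^{-2}n\cdot\Delta\Psi/\Psi .$$
The sum over $2^j\le n<2^{j+1}$ is $O(j^{-2})$, so $H_\infty<\infty$. Finally, $\alpha^2=\Psi/H$. ∎

We now bound the drift of $w_\perp$. The bands are not quite symmetric about $u$ even when $w_\perp=0$, because $r$ depends on the direction of $z$. The second quantity below measures this defect:
$$f=\frac{\rho^2}{\rho+\tau_n},\qquad \zeta=(\kappa_n+\rho)\frac{\|h\|}B\lesssim\ln^{-2}n .$$
Every acceptable $z$ has $\|\tilde z-z_\perp\|\lesssim\zeta$.

**Lemma 4.** *Eventually, for every function $\chi$ with $|\chi|\le1$,*
$$\big\|\mathbb E_n[\chi(m)z_\perp]\big\|\lesssim\rho/\tau_n+\zeta, \tag{9}$$
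*and*
$$\mathbb E_n[(1-\alpha m)\,w_\perp^\top z]\le-c_0f+C\rho\zeta . \tag{10}$$

*Proof.* Write $z=mu+\sqrt{1-m^2}\,\xi$ with $\xi$ a unit vector in $u^\perp$. Put $a=w_um$ and $s=w_\perp^\top\xi$, so that $q=a+s\sqrt{1-m^2}$.

We work on the strip $0\le a\le C_0(\kappa_n+\rho)$, which contains all acceptable points when $C_0$ is large. On the strip, $m=o(1)$ and $d\sigma\asymp\alpha^{-1}da\,d\xi$. Also $r\asymp1/n$ there, by (5) and Lemma 3.

Let $z^*$ be obtained by replacing $\xi$ with $-\xi$. This map preserves $\sigma$ and $m$. Let $q^*$ and $r^*$ be the margin and confidence of $z^*$, and put $\bar r=(r+r^*)/2$. From (3),
$$|r-r^*|=\frac{4m\,|z_\perp^\top S^{-1}h|}{H}\lesssim\frac\zeta n,\qquad \Big|\frac{\partial r}{\partial a}\Big|\lesssim\frac a\Psi+\frac1n .$$
By (T1), each $\beta\in\{\tau,\kappa\}$ has Lipschitz constant $\lesssim n\beta_n$ in this range of $r$. So $\beta(r)$ and $\beta(\bar r)$ have Lipschitz constant $\lesssim a+\kappa_n=o(1)$ as functions of $a$. In contrast, $q$ and $q^*$ have slope $1+o(1)$.

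*Symmetrization.* Let $\bar\phi$ be $\phi^\circ$ with $\bar r$ in place of $r$. For fixed $\xi$, the band of $\beta$ has $a$-length $\lesssim\beta_n$. Replacing $r$ by $\bar r$ changes it on a set of length $\lesssim\zeta\beta_n$. The weight $\omega\asymp\tau_n/\kappa_n$ changes by a factor $1+O(\zeta)$. Mistakes have $a<\rho$. Therefore
$$\int|\phi^\circ-\bar\phi|\,da\lesssim\zeta\tau_n,\qquad \int\phi^-da\le\rho,\qquad \iint\phi^\circ\,da\,d\xi\asymp\tau_n . \tag{11}$$

*Comparison of $z$ with $z^*$.* Fix $\xi$ with $s>0$. Then $|q^*|\le q$, so $\bar\phi(z^*)\ge\bar\phi(z)$. The two indicators for $\beta$ differ exactly where $|q^*|\le\beta(\bar r)<q$. This set lies in $\{0<q-\beta(\bar r)\le2s\}$, so it has length $\lesssim s$.

For $\beta=\tau$ the set contains
$$\{a:\ -\min(s,\tau_n/2)<q^*-\tau(\bar r)\le0\}.$$
The function $q^*-\tau(\bar r)$ equals $-s-\tau(\bar r)$ at $a=0$ and has slope $1+o(1)$. It thus crosses this whole range within the strip, if $C_0$ is large. Hence
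$$\min(s,\tau_n)\lesssim\int\big(\bar\phi(z^*)-\bar\phi(z)\big)\,da\lesssim s . \tag{12}$$

Since $z^*_\perp=-z_\perp$, pairing $z$ with $z^*$ and using (11) and (12) proves (9).

On mistakes $w_\perp^\top z<0$. So the same pairing gives, on the hemisphere,
$$\alpha\int\phi_n\,(1-\alpha m)\,w_\perp^\top z\,d\sigma\le-c_0\,\rho\min(\rho,\tau_n)+C\rho\zeta\tau_n .$$
If $\phi^-=0$, or if $\rho\le C_1\tau_n$ for a given constant $C_1$, the total mass is $\asymp\tau_n/\alpha$ and (10) follows.

In the remaining case the sampler is coupled and $\rho>C_1\tau_n$. Acceptable points have $w_\perp^\top z\le q\le C\tau_n$, while $\mathbb E_n|w_\perp^\top z|\gtrsim\rho$ by Lemma 2. The left side of (10) is then at most $2C\tau_n-c_0\rho$. This is at most $-c_0\rho/2$ when $C_1$ is large. ∎

**Lemma 5.** *Eventually $\sum_{k=n}^{2n-1}\rho_k\asymp\sqrt{n\tau_n}$. If $\tau=\tau_D$, then also $\rho_n\lesssim(\ln n)/n$.*

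*Proof.* *Upper bound.* Put $\delta=q-\alpha m=w_\perp^\top z+O(\rho\zeta)$. By (2), (3) and (6),
$$\Delta V=\Delta\Phi-\Delta\Psi=2(1-\alpha m)\delta-\delta^2+O(1/n).$$
If $\rho\ge\tau_n$, then $\rho\zeta=o(f)$. Otherwise $\rho\zeta\le\sqrt{2f\tau_n}\,\zeta$. So (10) and the AM–GM inequality give
$$|\Delta V|\lesssim\rho+1/n,\qquad \mathbb E_n\Delta V\le-c_0f+C\tau_n\zeta^2+C/n . \tag{13}$$
Apply (M2) with $\lambda_n=\ln n$. Since $\rho^2\lesssim f/\ln^2n$ and $V\ge0$, eventually
$$\sum_{k=i}^{l-1}f_k\lesssim V_i+1+\sum_{k=i}^{l-1}\tau_k\zeta_k^2\qquad(n\le i<l\le4n). \tag{14}$$

Now let $n=2^j$, and define
$$I_j=[n,2n),\qquad D_j=\sum_{k\in I_j}f_k,\qquad X_j=\max_{k\le2n}\|h_k\|,\qquad R_j=1+\min\{n\tau_n,\ j^{-4}X_j^2\}.$$
Since $V_k\asymp kf_k(\rho_k+\tau_k)$, some $i\in I_{j-1}$ has $V_i\lesssim j^{-2}D_{j-1}$. Since $B^2\ge\Psi\gtrsim n\tau_n$,
$$\zeta_k\lesssim\min\Big\{1,\ \frac{j^{-2}X_j}{\sqrt{n\tau_n}}\Big\}\qquad(k\in I_{j-1}\cup I_j). \tag{15}$$
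So (14) gives $D_j\lesssim j^{-2}D_{j-1}+R_j$. As $R_{j-1}\le2R_j$ for large $j$, it follows that $D_j\lesssim R_j$ eventually. Using $\rho_k\le2f_k+\sqrt{2\tau_kf_k}$, Cauchy–Schwarz and $R_j\lesssim n\tau_n$, we obtain
$$\sum_{k\in I_j}\rho_k\lesssim\sqrt{n\tau_nR_j}\,. \tag{16}$$
It remains to show
$$R_j\lesssim1\qquad\text{and}\qquad\zeta_k=o\big((k\tau_k)^{-1/2}\big). \tag{17}$$
For the two-band sampler this is immediate, since $n\tau_n\asymp1$.

For a coupled sampler, $\Delta h=mz_\perp$ with $m\lesssim(\tau_k+\rho_k)/\alpha_k$. Hence
$$\|\mathbb E_k\Delta h\|\lesssim(\rho_k+\tau_k\zeta_k)/\alpha_k .$$
This is trivial when $\rho_k\ge\tau_k$, and follows from (9) otherwise. By (15), (16) and $\alpha_k^2\gtrsim n\tau_n/H_\infty$,
$$\sum_{k\in I_j}\|\mathbb E_k\Delta h\|\lesssim\sqrt{H_\infty}\,(1+j^{-2}X_j).$$
The martingale part of $h$ converges, because $\sum_k\mathbb E_km^2<\infty$ by (M1). So there is a finite random $K$ with
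$$X_j\le K+K\sum_{1\le i\le j}(1+i^{-2}X_i).$$
Choose $i_0$ with $K\sum_{i>i_0}i^{-2}\le\frac12$ and use $X_i\le X_j$. This gives $X_j=O(j)$, and (17) follows from (15). Any window $[n,2n)$ meets at most two of the $I_j$, so the upper bound is proved.

*Lower bound.* Fix a unit vector $e\perp u$ and a large constant $K_1$. For any large $n$ and $n\le k\le2n$, put
$$s=\frac1{K_1\sqrt{n\tau_n}},\qquad Y_k=sn\,e^\top w_k .$$
By (2) and (3),
$$\Delta w_\perp=S^{-1}\big[(1-\alpha m)z_\perp+O(\rho+\zeta+1/n)\big].$$
Thus $|\Delta Y|\lesssim s$, and we fix $K_1$ so that $|\Delta Y|\le\frac12$. Lemma 2 with $v=S^{-1}e$ gives $\mathbb E_k(\Delta Y)^2\gtrsim s^2$. By (9), (17) and $1/\tau_n=K_1^2s^2n$,
$$|\mathbb E_k\Delta Y|\le Cs^3n\rho_k+o(s^2).$$

Taylor's formula and $\cos y\ge1-|y|$ give
$$\Delta(-\cos Y)\ge\sin Y\cdot\Delta Y+\tfrac12\big(\tfrac12-|Y|\big)(\Delta Y)^2 .$$
Since $|Y_k|\le sn\rho_k$, it follows that
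$$\mathbb E_k\Delta(-\cos Y)\ge c_0s^2-Cs^3n\rho_k .$$
Sum over $n\le k<2n$, and apply (M2) with $\lambda_n$ a small constant. The total change of $-\cos Y$ is at most $2$, so
$$Cs^3n\sum_k\rho_k\ge\tfrac12c_0\,ns^2-O(\ln n).$$
By (T2), $ns^2\asymp1/\tau_n\gtrsim\ln^4n$. Hence $\sum_k\rho_k\gtrsim1/s\asymp\sqrt{n\tau_n}$.

*Pointwise bound.* This is a standard drift argument, as in [12]. Let $\tau=\tau_D$, so $\tau_n\asymp1/n$. By (13) and $\sqrt V\asymp\sqrt n\rho$, we have $|\Delta\sqrt V|\lesssim n^{-1/2}$. If $\rho_n\ge C_2/n$ with $C_2$ large, then by concavity
$$\mathbb E_n\Delta\sqrt V\le\frac{\mathbb E_n\Delta V}{2\sqrt V}\le-c_0n^{-1/2}.$$
By the upper bound, for large $C_2$ each window $[n,2n)$ eventually contains an $i$ with $\rho_i<C_2/i$. Given $k\in[2n,4n]$, take the last $i\le k$ with this property. If $i=k$ we are done.

Otherwise apply (M2) between $i+1$ and $k$, with $\lambda_n$ a small multiple of $\sqrt n$. The negative drift absorbs the first term of (M2). This leaves
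$$\sqrt{V_k}\le\sqrt{V_{i+1}}+O(n^{-1/2}\ln n)\lesssim n^{-1/2}\ln n,$$
so $\rho_k\lesssim(\ln k)/k$. ∎

**Proof of Theorems 2 and 3.** By Lemma 3, $\mathrm{err}_n\asymp\rho_n\sqrt{H_\infty/G_n}$. Lemma 5 then gives
$$\overline{\mathrm{err}}_n\asymp\sqrt{\frac{H_\infty\tau_n}{nG_n}} .$$
For a coupled sampler $G_n=\sum_{k\le n}\tau_k$, which is $\asymp\ln n$ for DAGGER-ridge. For the two-band sampler $\tau_n\asymp1/n$ and $G_n\asymp n/\ln^4n$. Its pointwise rate follows from the last claim of Lemma 5. ∎

**Proof of Corollary 1.** Both samplers store every example they query. Given the stored sequence, the waiting times between queries are independent geometric variables. By (11) their means are $\asymp\alpha_k/\tau_k\asymp k\alpha_k$, and their variances are at most their squared means.

The $k$th mean is $O(1/k)$ times the sum of the first $k$ means. So Kolmogorov's strong law applies, and the $n$th query occurs at a round $T\asymp n^2\alpha_n$. Up to a factor depending on $H_\infty$, this is $n^2\sqrt{\ln n}$ for DAGGER-ridge and $n^{5/2}/\ln^2n$ for the two-band sampler. Inverting these relations and applying Theorem 3 proves the claims. ∎

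### A.4 Proof of Theorem 4 and Remark 4

Fix an integer $N\ge3$ and a positive non-decreasing sequence $L_n$ with $L_{n+1}\le2L_n$. Put $\delta_n=1/(20nL_n)$. Let $E_u$ be the event that there are infinitely many updates and that
$$\|w_n\|\le L_n\quad\text{and}\quad\|\hat w_n-u\|\le\delta_n\qquad\text{for all }n\ge N .$$
We show that $\mathbb P_u(E_u)=0$ for all but countably many $u$.

*Step 1: on $E_u$, stored examples are far from the boundary.* Let $\Gamma_n=\{z:\hat w_n^\top z>\delta_n\}$. We claim that $z_{n+1}\in\Gamma_n$ for all $n\ge N$.

If not, $z=z_{n+1}$ satisfies $0<u^\top z\le2\delta_n$ and $|\hat w_n^\top z|\le\delta_n$. Its margins before and after the update then obey
$$|q|\le\frac1{20n},\qquad q':=w_{n+1}^\top z\le2L_n\cdot3\delta_n=\frac6{20n}. \tag{18}$$
But (2) and $r\ge1/(n+1)$ give
$$q'=\frac{q+r}{1+r}\ge\frac1{n+2}-\frac1{20n}\ge\frac9{20n},$$
a contradiction.

*Step 2: such examples cannot locate $u$.* Define a probability law $\nu$ on infinite sequences that does not depend on $u$. The first $N$ terms are independent and uniform. For $n\ge N$, the term $z_{n+1}$ has density
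$$\phi_n\mathbf 1_{\Gamma_n}\Big/\int_{\Gamma_n}\phi_n\,d\sigma,$$
or is uniform if the denominator vanishes.

Let $F_u$ be the density of $(z_1,\dots,z_N)$ under $\mathbb P_u$. It has total mass at most one. Let $E_u^k$ be the event that $z_1,\dots,z_k$ exist, and that $\|\hat w_n-u\|\le\delta_n$ and $z_{n+1}\in\Gamma_n$ for $N\le n<k$.

When $\|\hat w_n-u\|\le\delta_n$, the set $\Gamma_n$ lies in $\{u^\top z>0\}$. The density (1) is then at most the transition density of $\nu$, almost everywhere on $\Gamma_n$. Hence
$$\mathbb P_u(E_u^k)\le\int_{E_u^k}F_u\,d\nu .$$
Put $E_u^\infty=\bigcap_kE_u^k$. By Step 1 and dominated convergence,
$$\mathbb P_u(E_u)\le\int_{E_u^\infty}F_u\,d\nu .$$
On $E_u^\infty$ we have $\hat w_n\to u$, so these events are disjoint for different $u$. At most countably many of them have positive $\nu$-measure. This proves the claim.

*Step 3: the rates.* Recall that $\|\hat w_n-u\|\le\pi\,\mathrm{err}_n$. Suppose a run has $\mathrm{err}_n=O(n^{-3/2})$. Since $\|w_n\|=o(\sqrt n)$ by Lemma 1, the run belongs to $E_u$ with $L_n=\sqrt n/j$, for some integers $j$ and $N$. A countable union over $j$ and $N$ proves the first statement.

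For the second, take $L_n^2=(1+2K)\,d\ln(1+n/d)$. By Lemma 1, $\|w_n\|\le L_n$ always. So almost surely $\pi\,\mathrm{err}_n>\delta_n$ infinitely often.

If $\phi_n$ depends only on $n$, $q$ and $r$, then by rotation invariance the exceptional events have the same probability for every $u$. That probability is therefore zero. ∎

**Proof of Remark 4.** Comparing the objective with its value at $w=0$ gives $\|w_n\|\le L_n:=\sqrt{2n}$. The optimality conditions give
$$M(w_{n+1}-w_n)=\frac{z_{n+1}}{1+e^{q'}},$$
where $M$ is an average of Hessians of the $n$th objective. Thus $0\prec M\preceq(1+n/4)I$, and $q'-q\ge1/(n+4)$ whenever $q'\le1$.

This contradicts (18) for $n\ge3$, so Step 1 holds. Step 2 does not use the form of $w_n$. Therefore $\pi\,\mathrm{err}_n>1/(20n\sqrt{2n})$ infinitely often. ∎
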